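\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bfbeta}{\boldsymbol{\beta}}
\newcommand{\bfw}{\boldsymbol{w}}
\newcommand{\bione}{b_i^{(1)}}
\newcommand{\bitwo}{b_i^{(2)}}
\newcommand{\bone}{b^{(1)}}
\newcommand{\btwo}{b^{(2)}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\err}{err}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{The Approximation Threshold of Contextual Reserve Price Optimization Is $n/\log n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

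\begin{abstract}
We study how well one can approximate the revenue of the best linear model for setting reserve prices in $n$ second-price auctions with contextual information. Huchette, Lu, Esfandiari and Mirrokni showed that the exact optimum cannot be found in polynomial time under the \emph{Exponential Time Hypothesis}. First, we show that under the randomized form of this hypothesis the best polynomial-time approximation ratio is $\Theta(n/\log n)$. The lower bound holds even when some model collects $99\%$ of the sum of the highest bids. Second, we determine the cost of doing better: a ratio $\rho=o(n/\log n)$ takes time $2^{\Theta(n/\rho)}$, up to polynomial factors. Both results hold for every parameter box that fixes the sign of the parameters. Finally, for every box, including symmetric ones, we rule out the ratio $n/\log^{21}n$ with only polylogarithmically many features. These reductions start directly from 3-SAT and do not use the PCP theorem.
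\end{abstract}

\section{Introduction}

Many online advertising slots are sold by a second-price auction with a reserve price. The seller sees a description of the impression, commits to a reserve, and then receives the bids. A reserve between the two highest bids raises the payment, while a reserve above the highest bid loses the sale. It is therefore natural to use past auctions to learn a rule that maps descriptions to reserves.

Huchette, Lu, Esfandiari and Mirrokni~\cite{HLEM} formulate the training of a linear rule as
\begin{equation}\label{eqn:problem}
\OPT:=\max_{\bfbeta\in X}R(\bfbeta),\qquad R(\bfbeta):=\frac1n\sum_{i=1}^n r(\bfw^i\cdot\bfbeta;\bione,\bitwo).
\end{equation}
Impression $i$ has features $\bfw^i\in\bbR^d$ and top bids $\bione\ge\bitwo\ge0$. The parameters range over a box $X=[L,U]^d$, and the reward is
\begin{equation}\label{eqn:reward}
r(v;\bone,\btwo):=\begin{cases}\max\{v,\btwo\}&v\le\bone,\\0&v>\bone.\end{cases}
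\end{equation}
Their main theorem says that \eqref{eqn:problem} has no exact polynomial-time algorithm unless the Exponential Time Hypothesis (ETH) fails. Its proof uses the box $[0,1]^d$.

This leaves the question of \emph{what fraction of the optimal revenue an efficient algorithm can guarantee}. An algorithm has \emph{ratio} $\rho$ if, for all sufficiently large $n$, it returns $\bfbeta\in X$ with $R(\bfbeta)\ge\OPT/\rho(n)$. A randomized algorithm must do so with probability at least $2/3$. One simple method splits the data into batches of $\log n$ impressions, optimizes each batch by brute force, and keeps the best model. Its ratio is $O(n/\log n)$. We show that no polynomial-time method improves on this by more than a constant factor.

Throughout, the data are rational numbers written in binary, $|I|$ is the length of an instance $I$, logarithms are in base two, and $[n]=\{1,\dots,n\}$.

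\subsection{Our Results}

\textbf{Hardness (Section~\ref{sec:hard}).}
Under randomized ETH, no polynomial-time algorithm for \eqref{eqn:problem} has ratio $o(n/\log n)$, and such a ratio $\rho$ cannot be achieved in time $2^{o(n/\rho)}\poly(|I|)$ (Theorem~\ref{thm:main}). This holds on $[0,1]^d$ and on every other box that fixes the sign of the parameters. On an arbitrary box, such as the boxes $[-T,T]^d$ in the experiments of~\cite{HLEM}, we rule out the ratio $n/\log^{21}n$ (Theorem~\ref{thm:any}).

\textbf{New reductions and their tightness (Section~\ref{sec:reductions}).}
Both theorems go through the problem of satisfying as many linear equations as possible, for which we also obtain new lower bounds (Corollary~\ref{cor:equations}). The batching algorithm matches both parts of Theorem~\ref{thm:main} (Proposition~\ref{prop:algorithm}).

These results concern \eqref{eqn:problem} as stated, with no free offset and no normalization of the features. The instances in both theorems have features of widely varying magnitude, written with polynomially many bits. Adding an offset or a normalization changes the problem, as we recall next.

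\subsection{Related Work}

\textbf{Reserve price optimization.}
Mohri and Medina~\cite{MM} learn contextual reserves through a continuous surrogate, and Huchette et al.~\cite{HLEM} give an exact mixed-integer formulation. Liu, Paes Leme and Schneider~\cite{LPS} study the case $\btwo=0$ with norm-bounded features and parameters. They prove NP-hardness, give an additive approximation scheme, and exclude a fully polynomial scheme under ETH. Huh and Kandasamy~\cite{HK} prove online counterparts.

If the model can express every constant reserve, the standard single-price argument gives ratio $O(\log n)$. With $0/1$ features, nonnegative parameters and $\btwo=0$, one obtains single-minded item pricing. That problem has ratio $O(\log n+\log d)$~\cite{GHK}, and Chalermsook, Laekhanukit and Nanongkai~\cite{CLN} rule out the ratio $d^{1/2-\varepsilon}$ for it under ETH. Geometrically separated price scales, which we also use, are a familiar device in that literature.

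\textbf{Satisfiable subsystems of linear equations.}
Halld\'orsson~\cite{Hal} obtains ratio $O(n/\log n)$ for systems of $n$ equations by partitioning, and our algorithm is his method applied to \eqref{eqn:problem}. Amaldi and Kann~\cite{AK} prove hardness within $n^{\varepsilon}$ for some $\varepsilon>0$. Feige and Reichman~\cite{FR} raise this to $n^{1-\varepsilon}$ for every $\varepsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$; see also~\cite{NR}. Under the stronger assumption of randomized ETH, we reduce the remaining gap to a polylogarithmic factor, and to a constant factor for nonnegative variables.

\textbf{Hardness.}
The proof of Theorem~\ref{thm:main} recovers an assignment from short, locally consistent lists. This is in the spirit of Barto and Kozik~\cite{BK} and of Guruswami, Ren and Sandeep~\cite{GRS}, whose lists have constant size. Our lists grow linearly with the formula, and we decode them by hashing. Amplifying a gap with a random set system is standard; see~\cite{Zuc}.

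The proof of Theorem~\ref{thm:any} borrows clause-wise moments, shifted moments and decoding by valuations from OpenAI's reduction for the closest vector problem~\cite{OAI}; see also Hair and Sahai~\cite{HS}. We use these ideas over the reals, with low rank in place of sparsity, and prove everything we need about them. Decoding from a low-rank moment matrix also appears in the work of Guruswami, Ren and Tang~\cite{GRT}.

\section{Hardness}\label{sec:hard}

In this section we state our lower bounds. A \emph{formula of size $m$} is a 3-CNF formula with $m$ variables, some possibly unused, and at most $m$ clauses.

\begin{definition}[Randomized ETH]
There is a constant $c>0$ such that no bounded-error randomized algorithm decides the satisfiability of formulas of size $m$ in time $O(2^{cm})$.
\end{definition}

By the sparsification lemma~\cite{IPZ}, this is equivalent to the usual statement in terms of the number of variables.

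\begin{definition}
An instance of \eqref{eqn:problem} has \emph{unit bids} if $\bione=1$ and $\bitwo=0$ for all $i$. The box is \emph{one-signed} if $0\le L<U$ or $L<U\le0$.
\end{definition}

With unit bids we have $\OPT\le1$, and an instance with $\OPT=1$ can be solved by linear programming. Our main theorem applies as soon as this promise is relaxed by a constant.

\begin{theorem}\label{thm:main}
Fix rational $L<U$ defining a one-signed box, and fix $\delta\in(0,1)$. Under randomized ETH, the following hold for \eqref{eqn:problem}, even on instances with unit bids and $\OPT\ge1-\delta$.
\begin{enumerate}
\item[(i)] No polynomial-time algorithm has ratio $o(n/\log n)$.
\item[(ii)] Let $\rho$ be nondecreasing and computable in time $\poly(n)$, with $1\le\rho(n)=o(n/\log n)$. No algorithm with running time $2^{o(n/\rho(n))}\poly(|I|)$ has ratio $\rho$.
\end{enumerate}
\end{theorem}

Without the sign restriction we lose a polylogarithmic factor, but need far fewer features.

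\begin{theorem}\label{thm:any}
Fix any rational $L<U$. Under randomized ETH, no polynomial-time algorithm for \eqref{eqn:problem} has ratio $n/\log^{21}n$, even with unit bids and $d\le\log^{15}n$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm for unit bids has ratio $n^{1-\varepsilon}$, for any fixed $\varepsilon\in(0,1)$.
\end{theorem}

Both theorems cover randomized algorithms, and both use randomized reductions. The theorem of~\cite{HLEM} assumes only deterministic ETH. We therefore also record an elementary bound that needs only $\mathrm{P}\ne\mathrm{NP}$ and already implies that theorem.

\begin{proposition}\label{prop:np}
For every fixed one-signed box and $\varepsilon\in(0,1)$, it is NP-hard to approximate \eqref{eqn:problem} within $n^{1-\varepsilon}$, even with unit bids.
\end{proposition}

Proposition~\ref{prop:np} encodes maximum independent set with one impression per vertex. That route cannot give Theorem~\ref{thm:main}, because independent set has a polynomial-time algorithm with ratio $O(n(\log\log n)^2/\log^3n)$~\cite{Fei}. All proofs are in the Appendix.

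\section{New reductions}\label{sec:reductions}

In this section we give the reductions behind the two theorems and show that the first is tight. The intermediate object is a list of linear forms $f_0,f_1,\dots,f_n$ on $\bbR^d$ with integer coefficients. The \emph{zeros} of a vector $u$ are the indices $i\in[n]$ with $f_i(u)=0$.

We give impression $i$ the reserve $f_0(u)+N^if_i(u)$ for a large integer $N$. If $f_0(u)=1$, every zero earns the full bid. The other impressions have reserves on very different scales, so few of them can earn a noticeable amount at once.

\begin{proposition}\label{prop:auction}
Fix rational $L<U$. Given $f_0,\dots,f_n$ and an integer $B\ge1$, one can construct in polynomial time an instance of \eqref{eqn:problem} with unit bids, $n$ impressions and $d+1$ features that has the following properties.
\begin{enumerate}
\item[(a)] If some $u\in[0,B]^d$ with $f_0(u)=1$ has $t$ zeros, then $\OPT\ge t/n$.
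\item[(b)] If the box is one-signed and every nonzero $u\ge0$ has at most $s$ zeros, then $\OPT\le(s+2)/n$.
\item[(c)] If every $u\in\bbR^d$ with $f_0(u)\ne0$ has at most $s$ zeros, then $\OPT\le(\max\{s,d\}+1)/n$.
\end{enumerate}
\end{proposition}

In the next two propositions $m$ is sufficiently large, and $o(1)$ refers to $m\to\infty$.

\subsection{One-signed feasible regions}

To reach the ratio $n/\log n$, an unsatisfiable formula must allow only $O(m)$ zeros, although the numbers of forms and of unknowns may be exponential in $m$.

\begin{proposition}\label{prop:cone}
For all $\varepsilon,\delta\in(0,1)$ there are a constant $K\ge1$ and a randomized algorithm as follows. Given a formula $\varphi$ of size $m$ and an integer $m\le n\le2^m$, it outputs forms $f_0,\dots,f_n$ in $d<2^{\varepsilon m}$ unknowns. Its running time is $(n2^{\varepsilon m})^{O(1)}$, with an absolute constant in the exponent. With probability $1-o(1)$:
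\begin{enumerate}
\item[(a)] if $\varphi$ is satisfiable, some $u\in\{0,1\}^d$ with $f_0(u)=1$ has at least $(1-\delta)n$ zeros;
\item[(b)] if $\varphi$ is unsatisfiable, every nonzero $u\ge0$ has at most $Km$ zeros.
\end{enumerate}
\end{proposition}

The unknowns are weights on partial assignments, grouped into a constant number of views. Each form penalizes a small random set of partial assignments, so a sufficiently large multiple of $m$ zeros leaves only $O(m)$ of them unpenalized. Distributions with such small supports can be compared using $O(m)$ moments. Hash values stored in the views then combine the consistent local distributions into one satisfying assignment.

\subsection{Arbitrary feasible regions}

Signed weights can cancel a penalty, so this case needs a different construction. Here many zeros force certain matrices of moments to have low rank. The moments then obey short linear recurrences, and a common root of these recurrences determines a satisfying assignment.

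\begin{proposition}\label{prop:space}
There is a randomized algorithm that, given a formula $\varphi$ of size $m$ and an integer $m^{20}\le n\le2^m$, runs in time $\poly(n)$ and outputs an integer $B$ and forms $f_0,\dots,f_n$ in $d=O(m^{13}\log m)$ unknowns. With probability $1-o(1)$:
\begin{enumerate}
\item[(a)] if $\varphi$ is satisfiable, some $u\in\{0,\dots,B\}^d$ with $f_0(u)=1$ has at least $n/m^6$ zeros;
\item[(b)] if $\varphi$ is unsatisfiable, every $u\in\bbR^d$ with $f_0(u)\ne0$ has $O(m^{13}\log m)$ zeros.
\end{enumerate}
\end{proposition}

\subsection{The tightness of the bounds}

The partitioning method of~\cite{Hal} applies to \eqref{eqn:problem} with arbitrary bids and an arbitrary box.

\begin{proposition}\label{prop:algorithm}
For every $g\in[n]$, problem \eqref{eqn:problem} can be approximated within $\lceil n/g\rceil$ in deterministic time $3^g\poly(|I|)$.
\end{proposition}

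The choice $g=\lceil c\log n\rceil$ takes polynomial time for every constant $c$. For $1\le\rho\le n$, the choice $g=\lceil n/\lfloor\rho\rfloor\rceil$ gives ratio $\rho$ in time $2^{O(n/\rho)}\poly(|I|)$. Hence neither part of Theorem~\ref{thm:main} remains true with $O(\cdot)$ in place of $o(\cdot)$.

The same reductions apply to linear equations.

\begin{corollary}\label{cor:equations}
Consider the problem of satisfying as many as possible of $n$ linear equations over $\mathbb{Q}$. Under randomized ETH, no polynomial-time algorithm has ratio $n/\log^{21}n$. If the variables must be nonnegative, none has ratio $o(n/\log n)$, while ratio $O(n/\log n)$ is achievable.
\end{corollary}

\section{Conclusion and Future Directions}

Under randomized ETH, brute force on small batches is an optimal worst-case approximation algorithm for \eqref{eqn:problem}, up to constant factors in the ratio or in the exponent of the running time. Two questions remain open. For boxes with the origin in their interior, we locate the threshold only between $n/\log^{21}n$ and $n/\log n$; we have not optimized the exponent $21$. We also do not know whether deterministic ETH suffices for Theorem~\ref{thm:main}.

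\section*{Broader Impact}
These are worst-case theoretical results. They do not predict how particular methods perform on real auction data.

\begin{thebibliography}{99}
\bibitem{AK} E.~Amaldi and V.~Kann. The complexity and approximability of finding maximum feasible subsystems of linear relations. \emph{Theoretical Computer Science}, 147, 1995.
\bibitem{BK} L.~Barto and M.~Kozik. Combinatorial gap theorem and reductions between promise CSPs. In \emph{SODA}, 2022.
\bibitem{CLN} P.~Chalermsook, B.~Laekhanukit, and D.~Nanongkai. Independent set, induced matching, and pricing: Connections and tight (subexponential time) approximation hardnesses. In \emph{FOCS}, 2013. arXiv:1308.2617.
\bibitem{Fei} U.~Feige. Approximating maximum clique by removing subgraphs. \emph{SIAM Journal on Discrete Mathematics}, 18, 2004.
\bibitem{FR} U.~Feige and D.~Reichman. On the hardness of approximating Max-Satisfy. \emph{Information Processing Letters}, 97, 2006. ECCC TR04-119.
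\bibitem{GHK} V.~Guruswami, J.~Hartline, A.~Karlin, D.~Kempe, C.~Kenyon, and F.~McSherry. On profit-maximizing envy-free pricing. In \emph{SODA}, 2005.
\bibitem{GRS} V.~Guruswami, X.~Ren, and S.~Sandeep. Baby PIH: Parameterized inapproximability of Min CSP. arXiv:2310.16344, 2023.
\bibitem{GRT} V.~Guruswami, X.~Ren, and S.~Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545, 2026.
\bibitem{HS} I.~M. Hair and A.~Sahai. Polynomial-factor deterministic NP-hardness for SVP in every $\ell_p$ norm with $p>2$. arXiv:2608.14529, 2026.
\bibitem{Hal} M.~M. Halld\'orsson. Approximations of weighted independent set and hereditary subset problems. \emph{Journal of Graph Algorithms and Applications}, 4, 2000.
\bibitem{HLEM} J.~Huchette, H.~Lu, H.~Esfandiari, and V.~Mirrokni. Contextual reserve price optimization in auctions via mixed-integer programming. In \emph{NeurIPS}, 2020. arXiv:2002.08841.
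\bibitem{HK} J.~S. Huh and K.~Kandasamy. Strategy-robust online learning in contextual pricing. arXiv:2511.19842, 2025.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63, 2001.
\bibitem{LPS} A.~Liu, R.~Paes Leme, and J.~Schneider. Myersonian regression. In \emph{NeurIPS}, 2020.
\bibitem{MM} M.~Mohri and A.~Mu\~noz Medina. Learning algorithms for second-price auctions with reserve. \emph{Journal of Machine Learning Research}, 17, 2016.
\bibitem{NR} Z.~Nutov and D.~Reichman. Approximating maximum satisfiable subsystems of linear equations of bounded width. \emph{Information Processing Letters}, 106, 2008.
\bibitem{OAI} OpenAI. \emph{Ten advances in mathematics and theoretical computer science}, chapter on the closest vector problem. Manuscript, 2026.
\bibitem{Zuc} D.~Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory of Computing}, 3, 2007.
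\end{thebibliography}

\appendix
\section{Deferred Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Suppose that an algorithm with ratio $\rho$ violates (i) or (ii). Let $\varepsilon>0$ be a small constant and let $\varphi$ be a formula of size $m$. For $m\le n\le2^m$, Propositions~\ref{prop:cone} and~\ref{prop:auction} produce an instance of length $(n2^{\varepsilon m})^{O(1)}$. With probability $1-o(1)$, it has $\OPT\ge1-\delta$ if $\varphi$ is satisfiable, and $\OPT\le2Km/n$ otherwise.

Run the algorithm within its time bound, and accept if it returns $\bfbeta\in X$ with $R(\bfbeta)>2Km/n$. This decides $\varphi$ with bounded error provided that
\begin{equation}\label{eqn:choice}
n/\rho(n)>2Km/(1-\delta).
\end{equation}

For (i), take $n=\lceil2^{\varepsilon m}\rceil$. Then $n/\rho(n)=\omega(\log n)=\omega(m)$, so \eqref{eqn:choice} holds for large $m$.

For (ii), take the least $n$ satisfying \eqref{eqn:choice}, which can be found in time $\poly(n)$. Since $\rho\ge1$, we have $n>m$. Monotonicity of $\rho$ and minimality of $n$ give
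\[
\frac n{\rho(n)}\le\frac{n-1}{\rho(n-1)}+1=O(m).
\]
Hence $\log n=o(n/\rho(n))=o(m)$, and in particular $n\le2^m$.

In both cases the total time is $2^{O(\varepsilon m)+o(m)}$, where the constant in $O(\cdot)$ does not depend on $\varepsilon$. For small enough $\varepsilon$ this contradicts randomized ETH.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}
\begin{proof}
For large $m$, Propositions~\ref{prop:space} and~\ref{prop:auction} produce in time $\poly(n)$ an instance with at most $m^{14}$ features. With probability $1-o(1)$, it has $\OPT\ge m^{-6}$ if $\varphi$ is satisfiable, and $\OPT<m^{14}/n$ otherwise. Any ratio at most $n/m^{20}$ separates these cases.

For the first claim take $n=2^{\lceil m^{0.96}\rceil}$. Then $\log^{21}n\ge m^{20}$, $\log^{15}n\ge m^{14}$ and $\poly(n)=2^{o(m)}$. For the second take $n=m^{\lceil20/\varepsilon\rceil}$. Then $n^{1-\varepsilon}\le n/m^{20}$, and the reduction takes time $\poly(m)$.
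\end{proof}

\subsection{Proof of Proposition~\ref{prop:np}}
We begin with a change of variables that removes the dependence on the box.

\begin{lemma}\label{lem:box}
For $L<U$ and $B\ge1$ there is an explicit linear map $\bfbeta\mapsto u$ from $\bbR^{d+1}$ to $\bbR^d$ under which the image of $[L,U]^{d+1}$ contains $[0,B]^d$. If the box is one-signed, this image lies in $\bbR^d_{\ge0}$.
\end{lemma}
\begin{proof}
Write $\bfbeta=(\beta_0,\dots,\beta_d)$. If $L\ge0$, put
\[
u_y=\frac B{U-L}\Big(\beta_y-\frac LU\beta_0\Big),\qquad y\in[d].
\]
This is nonnegative because $(L/U)\beta_0\le L\le\beta_y$. The face $\beta_0=U$ maps onto $[0,B]^d$. If $U\le0$, apply the same construction to $-\bfbeta$. If $L<0<U$, put $u_y=B(\beta_y-\beta_0)/(U-L)$ and use the face $\beta_0=L$.
\end{proof}

Composing linear forms $p_1,\dots,p_n$ on $\bbR^d$ with this map gives feature vectors for an instance with unit bids. In that instance $nR(\bfbeta)$ equals
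\[
\Phi(u):=\sum_{i=1}^n r(p_i(u);1,0).
\]

\begin{proof}[Proof (Proposition~\ref{prop:np})]
Given a graph on $[n]$, take $B=1$ and $p_i(u)=u_i-\sum_{j\sim i}u_j$. For $u\ge0$, the vertices with $p_i(u)>0$ form an independent set, and each earns at most $1$. The indicator vector of an independent set earns $1$ at each of its vertices. Thus $n\cdot\OPT$ is the independence number, which is NP-hard to approximate within $n^{1-\varepsilon}$ for every fixed $\varepsilon>0$~\cite{Zuc}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:auction}}
Let $\mathcal S=\{u\in\bbR^d_{\ge0}:\|u\|_1=1\}$ and $\Delta(d,H)=(d+1)!\,H^{d+1}$.

\begin{lemma}\label{lem:cramer}
Let $F$ be a finite set of integer linear forms on $\bbR^d$ with coefficients of absolute value at most $H$, where $H\ge1$. Put $\Delta=\Delta(d,H)$.
\begin{enumerate}
\item[(i)] If some $u\in\mathcal S$ has $|f(u)|<1/\Delta$ for all $f\in F$, then some $u'\in\mathcal S$ has $f(u')=0$ for all $f\in F$.
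\item[(ii)] If $f\in F$ lies in the span of $F'\subseteq F$, then $|f(u)|\le\Delta\max_{f'\in F'}|f'(u)|$ for all $u\in\bbR^d$. An empty maximum is $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), minimize $t\ge0$ subject to $u\in\mathcal S$ and $-t\le f(u)\le t$ for $f\in F$. An optimal vertex solves a nonsingular integer system of order $d+1$ with entries bounded by $H$. By Cramer's rule the optimum is $0$ or at least $1/\Delta$.

For (ii), choose a basis of $e\le d$ forms from $F'$ and a nonsingular $e\times e$ submatrix of their coefficient matrix. By Cramer's rule, each of the $e$ coordinates of $f$ in this basis has absolute value at most $e!\,H^e$.
\end{proof}

\begin{proof}[Proof (Proposition~\ref{prop:auction})]
Let the integer $H\ge1$ bound the absolute values of the coefficients of $f_0,\dots,f_n$. Put
\[
\Delta=\Delta(d,H),\qquad N=8n\Delta^2,\qquad p_i=f_0+N^if_i\quad(i\in[n]),
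\]
and apply Lemma~\ref{lem:box}. All numbers have polynomially many bits. Part (a) holds because $p_i(u)=1$ at every zero of $u$.

For the upper bounds, fix $u$ and let $S=\{i:1/n\le p_i(u)\le1\}$. Then $\Phi(u)\le|S|+1$.

\emph{Part (b).} We have $u\ge0$, and may assume that $t=\|u\|_1>0$. By Lemma~\ref{lem:cramer}(i), the indices $i\in[n]$ with $|f_i(u)|<t/\Delta$ are all zeros of one vector in $\mathcal S$. So there are at most $s$ of them. Every other index satisfies
\[
\frac{N^it}{2\Delta}\le|p_i(u)|\le2\Delta N^it,
\]
because $|f_0(u)|,|f_i(u)|\le\Delta t$ and $N\ge2\Delta^2$. For two such indices $i<i'$ we get $|p_{i'}(u)|\ge2n|p_i(u)|$, so at most one of them lies in $S$. Hence $|S|\le s+1$.

\emph{Part (c).} Suppose that $|S|>\max\{s,d\}$. Since $|S|>s$, the form $f_0$ vanishes on the common kernel of the forms $f_i$ with $i\in S$. It therefore lies in their span. For $i\in S$ we have $|f_i(u)|\le(1+|f_0(u)|)/N$, so Lemma~\ref{lem:cramer}(ii) gives $|f_0(u)|\le(1+|f_0(u)|)/(8n)$. Thus $|f_0(u)|\le1/(2n)$, and
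\[
\frac1{2n}\le N^if_i(u)\le2\qquad(i\in S).
\]
Since $|S|>d$, some $f_i$ with $i\in S$ lies in the span of the forms $f_j$ with $j\in S$ and $j>i$. Lemma~\ref{lem:cramer}(ii) now gives $N^{-i}/(2n)\le2\Delta N^{-i-1}$. This says $N\le4n\Delta$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cone}}

\textbf{Parameters.} Put
\[
k=\lceil5/\varepsilon\rceil,\qquad J=k^4,\qquad V=J\binom k3.
\]
Let $\theta$ be the largest power of $1/2$ that is at most $\delta/(2V)$. These are all constants. By adding fewer than $k^2$ unused variables, we may assume that $k^2$ divides $m$. This is harmless, since we use only that $n\le2^m$ and $n\to\infty$. Put $\ell=3m/\theta$.

Split the variables into $k$ equal blocks. Let $\Sigma=\{0,1\}^{m/k}$ be the set of assignments to a block, and let $\Gamma=\{0,1\}^{m/k^2}$. Choose independent, uniformly random functions $h_1,\dots,h_J:\Sigma\to\Gamma$.

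\begin{lemma}\label{lem:hash}
With probability $1-o(1)$, every $Y\subseteq\Sigma$ with $|Y|\le\ell$ satisfies
\begin{equation}\label{eqn:hash}
\sum_{j=1}^J\big(|Y|-|h_j(Y)|\big)\le2k|Y|.
\end{equation}
\end{lemma}
\begin{proof}
Fix $Y$ of size $t\in[\ell]$ and reveal its $Jt$ hash values one at a time. The left side of \eqref{eqn:hash} counts the values that repeat an earlier value of the same function. Conditioned on the past, each value is a repeat with probability at most $\ell/|\Gamma|$. So \eqref{eqn:hash} fails with probability at most $2^{Jt}(\ell/|\Gamma|)^{2kt}$. There are at most $|\Sigma|^t=|\Gamma|^{kt}$ sets of size $t$. The total failure probability is at most
\[
\sum_{t\ge1}\big(2^J\ell^{2k}|\Gamma|^{-k}\big)^t=o(1).\qedhere
\]
\end{proof}

\textbf{Views and labels.} A \emph{view} is a pair $(j,T)$ with $j\in[J]$, $T\subseteq[k]$ and $|T|=3$. There are $V$ views. A \emph{label} of $(j,T)$ is a pair $(\alpha,\eta)\in\Sigma^T\times\Gamma^k$ such that
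\begin{itemize}
\item $\alpha$ satisfies every clause whose variables all lie in the blocks of $T$, and
\item $\eta_a=h_j(\alpha_a)$ for every $a\in T$.
\end{itemize}
So a label assigns three blocks and claims a hash value for all $k$ blocks. If some view has no label, then $\varphi$ is unsatisfiable, and we output $f_0=\dots=f_n=u_1$ with $d=1$. Otherwise let $\Omega$ be the disjoint union of the label sets, with one unknown $u_y$ for each $y\in\Omega$. For large $m$,
\[
d=|\Omega|\le V2^{4m/k}<2^{\varepsilon m}.
\]

Two views $(j,T)$ and $(j',T')$ \emph{share} the attribute $\alpha_a$ if $a\in T\cap T'$. They share the attribute $\eta$ if $j=j'$. Every attribute is a string of $m/k$ bits, which we read as an integer. For each pair of views with label sets $P,P'$ and each shared attribute $\pi$, write the equations
\begin{equation}\label{eqn:moments}
\sum_{y\in P}u_y\,\pi(y)^e=\sum_{y\in P'}u_y\,\pi(y)^e\qquad(e=0,\dots,\ell-1),
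\end{equation}
where $0^0=1$. Denote this system by $Eu=0$. It has $\kappa\le4V^2\ell=O(m)$ rows.

\begin{lemma}\label{lem:decode}
Assume the conclusion of Lemma~\ref{lem:hash}. If $Eu=0$ for a nonzero $u\ge0$ with at most $\ell$ nonzero coordinates, then $\varphi$ is satisfiable.
\end{lemma}
\begin{proof}
Two views induce two measures on the values of a shared attribute. Their difference is supported on at most $\ell$ integers, and its first $\ell$ moments vanish by \eqref{eqn:moments}. Vandermonde matrices are nonsingular, so the two measures are equal.

Any views $(j,T)$ and $(j',T')$ both share an attribute with $(j,T')$. Hence all views have the same positive mass, which we scale to $1$. Each view now carries a probability distribution on its labels. The attribute $\alpha_a$ has the same law $\mu_a$ in every view containing block $a$, and the law of $\eta$ depends only on $j$.

For $\gamma\in\Gamma$, let $x_{j,a}(\gamma)$ be an element of $h_j^{-1}(\gamma)$ with the largest probability under $\mu_a$. Choose it arbitrarily in $\Sigma$ if this preimage is empty. Put
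\[
\err_{j,a}=\Pr_{x\sim\mu_a}\big[x_{j,a}(h_j(x))\ne x\big].
\]
For $t\ge0$ the set $Y_t=\{x:\mu_a(x)>t\}$ has at most $\ell$ elements, and
\[
\int_0^1|Y_t|\,dt=1,\qquad
\int_0^1|h_j(Y_t)|\,dt=\sum_{\gamma\in h_j(\Sigma)}\ \max_{x\in h_j^{-1}(\gamma)}\mu_a(x)=1-\err_{j,a}.
\]
Integrating \eqref{eqn:hash} gives $\sum_j\err_{j,a}\le2k$ for every $a$. So we can fix $j$ with $\sum_a\err_{j,a}\le2k^2/J=2/k^2$.

Draw $\eta$ from its law for this $j$, and assign $x_{j,a}(\eta_a)$ to each block $a$. For a given $T$, we may regard $\eta$ as part of a random label $(\alpha,\eta)$ of the view $(j,T)$. For $a\in T$ we then have $\alpha_a\sim\mu_a$ and $\eta_a=h_j(\alpha_a)$. Thus our assignment equals $\alpha$ on $T$, and satisfies all clauses inside $T$, except with probability at most $\sum_{a\in T}\err_{j,a}$. Every clause lies inside some $T$. The probability that any clause fails is therefore at most
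\[
\binom{k-1}2\sum_{a}\err_{j,a}\le\binom{k-1}2\frac2{k^2}<1.\qedhere
\]
\end{proof}

\begin{proof}[Proof (Proposition~\ref{prop:cone})]
Choose independent random sets $A_1,\dots,A_n\subseteq\Omega$, where each label is omitted from each set independently with probability $\theta$. The probability that some $\ell$ of the sets have $\ell$ common elements is at most
\[
n^\ell d^\ell(1-\theta)^{\ell^2}\le2^{2m\ell-\theta\ell^2}=2^{-m\ell}.
\]

Put $g_i(u)=\sum_{t=1}^\kappa i^{t-1}(Eu)_t$. By the Vandermonde determinant, if $\kappa$ of these forms vanish at $u$, then $Eu=0$. Let $G$ be the maximum of $1$ and the absolute values of their coefficients, and put $M=2dG\,\Delta(d,G)$. Define
\[
f_i(u)=g_i(u)+M^i\sum_{y\notin A_i}u_y\qquad(i\in[n]),
\]
and let $f_0(u)$ be the total weight on the labels of one fixed view. Since $\log G=O(m^2)$, the construction takes time polynomial in $n2^{\varepsilon m}$, with an absolute exponent.

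\emph{Part (a).} A satisfying assignment and its true hash values determine one label in each view. Let $u$ be the indicator vector of these $V$ labels. Then $f_0(u)=1$ and $Eu=0$. So $f_i(u)=0$ whenever $A_i$ contains all $V$ labels. Given the hash functions, these events are independent and each has probability at least $1-V\theta\ge1-\delta/2$. By Chebyshev's inequality, at least $(1-\delta)n$ of them occur with probability $1-o(1)$.

\emph{Part (b).} Assume that the conclusion of Lemma~\ref{lem:hash} holds and that any $\ell$ of the sets $A_i$ have fewer than $\ell$ common elements. Suppose that $u\in\mathcal S$ has a set $S$ of at least $2\ell+\kappa$ zeros. We show that $\varphi$ is satisfiable. This proves (b), since $2\ell+\kappa=O(m)$.

Because $|g_i(u)|\le G$ and $u\ge0$,
\begin{equation}\label{eqn:penalty}
M^iu_y\le G\qquad\text{whenever }i\in S\text{ and }y\notin A_i.
\end{equation}
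Let $S_+$ consist of the $\ell$ largest indices in $S$, and put $Y=\bigcap_{i\in S_+}A_i$. Then $|Y|<\ell$. By \eqref{eqn:penalty}, $u_y\le G/M$ for all $y\notin Y$.

For a label $y$, let $i(y)$ be the largest $i\in S$ with $y\notin A_i$, if there is one. If $y\notin Y$, then $i(y)\in S_+$. So $i(\cdot)$ takes fewer than $2\ell$ values, and there is a set $S'\subseteq S$ of $\kappa$ indices that are not among them.

Let $i\in S'$ and $y\notin A_i$. Then $i(y)\ge i+1$, so \eqref{eqn:penalty} applied to $i(y)$ gives $M^iu_y\le G/M$. Since $f_i(u)=0$, it follows that $|g_i(u)|\le dG/M$.

Thus the forms $g_i$ for $i\in S'$ and the coordinates $u_y$ for $y\notin Y$ all have absolute value less than $1/\Delta(d,G)$ at $u$. By Lemma~\ref{lem:cramer}(i), they vanish together at some $u'\in\mathcal S$. Then $Eu'=0$ and $u'$ is supported on $Y$. Lemma~\ref{lem:decode} shows that $\varphi$ is satisfiable.
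\end{proof}

\subsection{Proof of Proposition~\ref{prop:space}}

Equations \eqref{eqn:sum} and \eqref{eqn:shift} below, and the use of valuations to read off an assignment, are adapted from~\cite{OAI}; see also~\cite{HS}.

\textbf{Encoding an assignment.} Put $q=3m$ and $T=mq^2+2q$. For $x\in\{0,1\}^m$ define
\[
z_x(\tau)=\sum_{a=1}^m x_a\prod_{a'\in[m]\setminus\{a\}}(\tau+a').
\]
Then $z_x(-a)=\gamma_ax_a$, where $\gamma_a=\prod_{a'\ne a}(a'-a)$ is a nonzero integer. The polynomial $z_x^j$ has degree at most $jm$. Its coefficients are nonnegative integers bounded by $z_x(1)^j\le(m\,(m+1)!)^j$. Put $B=(m\,(m+1)!)^{T+q}$.

The polynomials $z_x,z_x^2,\dots,z_x^q$ have $O(m^3)$ coefficients of $O(m^2\log m)$ bits each. List these bits, in a format that does not depend on $x$, as $v_1(x),\dots,v_D(x)$. Here $q\le D=O(m^5\log m)$. Put $v_0(x)=1$. Binary expansion gives fixed polynomials $P_{k,b}\in\bbZ[\tau]$, each zero or a monomial, such that
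\[
z_x^k=\sum_{b=0}^DP_{k,b}\,v_b(x)\qquad(0\le k\le q,\ x\in\{0,1\}^m).
\]

\textbf{Unknowns.} A \emph{type} $\sigma$ is either the symbol $0$ or a pair $(C,\alpha)$, where $C$ is a clause and $\alpha$ is an assignment to its variables that satisfies it. There are at most $7m+1$ types. For each type, introduce unknown real polynomials in $\tau$
\[
\mu^\sigma_j\quad(0\le j\le T+q),\qquad\nu^\sigma_{b,j}\quad(0\le b\le D,\ 0\le j\le T),
\]
each of degree at most $jm$. The vector $u$ lists all their coefficients, so
\[
d=O(m\cdot D\cdot T\cdot Tm)=O(m^{13}\log m).
\]
Let $f_0(u)$ be the constant $\mu^0_0$.

\textbf{Equations.} For every $0\le j\le T$, impose the \emph{base equations}
\begin{alignat}{2}
&\mu^0_j=\sum_\alpha\mu_j^{(C,\alpha)}&\qquad&\text{for every clause }C,\label{eqn:sum}\\
&(\tau+a)^j\text{ divides }\sum_{k=0}^j\binom jk(-\gamma_a\alpha_a)^{j-k}\mu_k^{(C,\alpha)}&&\text{for every }(C,\alpha)\text{ and variable }a\text{ of }C,\label{eqn:shift}\\
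&\mu^\sigma_{j+k}=\sum_{b=0}^DP_{k,b}\,\nu^\sigma_{b,j}&&\text{for every }\sigma\text{ and }0\le k\le q.\label{eqn:factor}
\end{alignat}
For each $i\in[n]$, choose $\xi_i\in\{0,1\}^D$ and $c_i\in\{0,\dots,D\}$ uniformly and independently. The system $\mathcal E_i$ consists of the base equations together with
\begin{equation}\label{eqn:guess}
\sum_{b=1}^D\xi_{i,b}\,\nu^\sigma_{b,j}=c_i\,\nu^\sigma_{0,j}\qquad\text{for every }\sigma\text{ and }0\le j\le T.
\end{equation}
Condition \eqref{eqn:shift} says that the derivatives of orders $0,\dots,j-1$ vanish at $-a$. So $\mathcal E_i$ is a system of $\poly(m)$ homogeneous linear equations in $u$, with integer coefficients of $\poly(m)$ bits. We identify each equation with its linear form.

Let $\bbF=\bbR(\tau)$, and let $\overline\bbF$ be its algebraic closure. For $a\in[m]$, the order of vanishing at $\tau=-a$ is a valuation on $\bbF$. A valuation extends to every algebraic extension, so we may fix an extension $\val_a$ to $\overline\bbF$. As usual, $\val_a(0)=+\infty$.

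\begin{lemma}\label{lem:rank}
Suppose that $u$ satisfies the base equations and $f_0(u)\ne0$. If the matrix $(\nu^\sigma_{b,j})_{b,j}$ has rank at most $q$ over $\bbF$ for every $\sigma$, then $\varphi$ is satisfiable.
\end{lemma}
\begin{proof}
\emph{Step 1: recurrences.} Fix $\sigma$. By \eqref{eqn:factor}, the matrix $(\mu^\sigma_{j+k})_{0\le k\le q,\,0\le j\le T}$ has rank at most $q$, so its rows are dependent. Hence there is a monic polynomial $\tilde p=\sum_k\tilde p_kZ^k\in\bbF[Z]$ of degree at most $q$ with $\sum_k\tilde p_k\mu^\sigma_{j+k}=0$ for $0\le j\le T$.

Let $\Lambda^\sigma:\bbF[Z]\to\bbF$ be the $\bbF$-linear map that vanishes on multiples of $\tilde p$ and sends $Z^j$ to $\mu^\sigma_j$ for $j<\deg\tilde p$. By induction, $\Lambda^\sigma(Z^j)=\mu^\sigma_j$ for all $j\le T$. Let $p^\sigma$ be the monic generator of the largest ideal contained in $\ker\Lambda^\sigma$. It divides $\tilde p$, so its degree is at most $q$.

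\emph{Step 2: a common root.} Fix a clause $C$. The map $\Lambda^0-\sum_\alpha\Lambda^{(C,\alpha)}$ vanishes on all multiples of $p^0\prod_\alpha p^{(C,\alpha)}$, which has degree at most $8q\le T$. By \eqref{eqn:sum} it also vanishes on $1,Z,\dots,Z^T$. So it is zero, and therefore $p^0$ divides $\prod_\alpha p^{(C,\alpha)}$.

Since $\Lambda^0(1)=f_0(u)\ne0$, the polynomial $p^0$ is not constant. Fix a root $\lambda\in\overline\bbF$ of $p^0$. For each clause $C$, choose $\alpha$ such that $p^{(C,\alpha)}(\lambda)=0$.

\emph{Step 3: the root determines the chosen values.} Let $\sigma=(C,\alpha)$ be a chosen type and let $a$ be a variable of $C$. We claim that
\begin{equation}\label{eqn:valuation}
\val_a(\lambda-\gamma_a\alpha_a)>0.
\end{equation}
Put $W=Z-\gamma_a\alpha_a$ and $e=\deg p^\sigma\in[q]$, and define
\[
H_t=\big(\Lambda^\sigma(W^{t+j+k})\big)_{0\le j,k<e}.
\]
By the definition of $p^\sigma$, the bilinear form $(g,g')\mapsto\Lambda^\sigma(gg')$ is nondegenerate on $\bbF[Z]/(p^\sigma)$. Its matrix in the basis $1,W,\dots,W^{e-1}$ is $H_0$, so $H_0$ is invertible. If $Q$ is the matrix of multiplication by $W$ in this basis, then $H_t=H_0Q^t$.

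For $j\le T$, the value $\Lambda^\sigma(W^j)$ is the sum in \eqref{eqn:shift}. It is a polynomial of degree at most $jm$ that is divisible by $(\tau+a)^j$. Thus $\det H_0$ is a nonzero polynomial of degree at most $me(e-1)$, and $\val_a(\det H_0)<mq^2$.

Take $t=mq^2$. Since $t+2e-2\le T$, every entry of $H_t$ has valuation at least $t$. The adjugate of $H_0$ has polynomial entries. So every entry of
\[
Q^t=\operatorname{adj}(H_0)H_t/\det H_0
\]
has positive valuation. The same is then true of every eigenvalue of $Q^t$: consider the eigenvalue equation at a coordinate of least valuation of an eigenvector. Since $p^\sigma(\lambda)=0$, one eigenvalue is $(\lambda-\gamma_a\alpha_a)^t$. This proves \eqref{eqn:valuation}.

\emph{Step 4: consistency.} Suppose that two chosen local assignments disagree on a variable $a$. Then \eqref{eqn:valuation} gives $\val_a(\lambda)>0$ and $\val_a(\lambda-\gamma_a)>0$, so $\val_a(\gamma_a)>0$. This is impossible for a nonzero constant. Hence the local assignments agree, and together they satisfy $\varphi$.
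\end{proof}

\begin{proof}[Proof (Proposition~\ref{prop:space})]
Let $f_i$ be a linear combination of the forms in $\mathcal E_i$, with coefficients chosen independently and uniformly from $[4^n]$. The construction takes time $\poly(n)$.

\emph{Part (a).} Let $x$ satisfy $\varphi$. Put $\chi_0=1$, and let $\chi_{(C,\alpha)}$ be $1$ if $x$ restricts to $\alpha$ on $C$ and $0$ otherwise. Set
\[
\mu^\sigma_j=\chi_\sigma z_x^j,\qquad\nu^\sigma_{b,j}=v_b(x)\,\chi_\sigma z_x^j.
\]
This defines $u\in\{0,\dots,B\}^d$ with $f_0(u)=1$. Equations \eqref{eqn:sum} and \eqref{eqn:factor} hold by construction. The sum in \eqref{eqn:shift} is $\chi_{(C,\alpha)}(z_x-\gamma_a\alpha_a)^j$, which is divisible by $(\tau+a)^j$.

Equation \eqref{eqn:guess} holds whenever $c_i=\sum_{b\ge1}\xi_{i,b}v_b(x)$. These events are independent and have probability $1/(D+1)$. By Chebyshev's inequality, with probability $1-o(1)$ at least $n/(2D+2)\ge n/m^6$ of them occur.

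\emph{Part (b).} We use two properties of the random choices.

The first is that any $2D$ of the vectors $\xi_i$ have real rank greater than $D-q$. If this fails, their reductions modulo $2$ lie in a subspace of $\bbF_2^D$ of codimension $q$. There are at most $2^{qD}$ such subspaces, so the failure probability is at most
\[
2^{qD}n^{2D}2^{-2qD}\le2^{-mD}.
\]

The second concerns every set $S_0\subseteq[n]$ and every index $i\notin S_0$. It says that if $f_i$ lies in the span of $\{f_j:j\in S_0\}$, then so does every form in $\mathcal E_i$. To prove it, fix $S_0$ and $i$, and condition on the systems and on the forms $f_j$ with $j\in S_0$. Suppose that some form in $\mathcal E_i$ is outside the span. Once the other coefficients of $f_i$ are fixed, at most one value of its coefficient puts $f_i$ in the span. A union bound gives failure probability at most $n2^n/4^n=o(1)$.

Assume both properties. Suppose that $f_0(u)\ne0$ and that $u$ has a set $S$ of at least $d+2D$ zeros. Let $S_0\subseteq S$ index a basis of the span of $\{f_i:i\in S\}$, so that $|S_0|\le d$. By the second property, $u$ satisfies all of $\mathcal E_i$ for each of the at least $2D$ indices $i\in S\setminus S_0$.

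For these indices, \eqref{eqn:guess} puts the vector $(-c_i,\xi_i)$ in the left kernel of every matrix $(\nu^\sigma_{b,j})_{b,j}$. By the first property these vectors have rank at least $D-q+1$ over $\bbR$, and hence over $\bbF$. Each matrix has $D+1$ rows, so its rank is at most $q$. Lemma~\ref{lem:rank} shows that $\varphi$ is satisfiable. Since $d+2D=O(m^{13}\log m)$, part (b) follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:algorithm}}
\begin{proof}
Split the impressions into $\lceil n/g\rceil$ batches of size at most $g$. For each batch, and each of its at most $3^g$ pairs of disjoint subsets $S_1,S_2$, solve the linear program
\[
\max_{\bfbeta\in X}\ \sum_{i\in S_1}\bitwo+\sum_{i\in S_2}\bfw^i\cdot\bfbeta
\qquad\text{subject to}\qquad\bfw^i\cdot\bfbeta\le\bione\quad(i\in S_1\cup S_2).
\]
Return a solution of largest value among the feasible programs. By \eqref{eqn:reward} and the nonnegativity of rewards, the objective at any feasible $\bfbeta$ is at most $nR(\bfbeta)$.

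Let $\bfbeta^*$ be optimal for \eqref{eqn:problem}. It earns at least $n\cdot\OPT/\lceil n/g\rceil$ on some batch. In that batch, let $S_1$ contain the impressions with $\bfw^i\cdot\bfbeta^*\le\bitwo$, and let $S_2$ contain those with $\bitwo<\bfw^i\cdot\bfbeta^*\le\bione$. Then $\bfbeta^*$ is feasible for the corresponding program, and its objective value equals its reward on the batch.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:equations}}
\begin{proof}
Use the equations $p_i(u)=1$, with $p_i$ as in the proof of Proposition~\ref{prop:auction}. A vector with $f_0(u)=1$ satisfies one equation for each of its zeros. Any vector $u$ satisfies at most $\Phi(u)$ equations. That proof bounds $\Phi(u)$ for all $u\ge0$ in part (b), and for all $u\in\bbR^d$ in part (c). So the proofs of Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:any} apply unchanged.

For the upper bound, split the equations into batches of size at most $\lceil\log n\rceil$ and test every subset of every batch by linear programming.
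\end{proof}

\end{document}
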